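# Short proofs for Stein-based preconditioning of weak-constraint 4D-Var

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each linearized step of weak-constraint 4D-Var can be written as a saddle point system. Palitta and Tabeart showed that the GMRES basis vectors for this system have alternating zero blocks. Their theorem concerns exact arithmetic, a zero initial guess, and right preconditioning by a block diagonal matrix containing the exact covariances. We prove it without following the Arnoldi recurrence: two alternating shifts produce a Krylov basis which already has the zero pattern, and orthogonalization preserves it. We also give short proofs of their two results on the Stein preconditioner. The eigenvalue bound follows, with the same constant, from the Cauchy–Schwarz inequality and one $2\times2$ matrix. The inversion formulas, which need a diagonalizable model matrix and nonzero denominators, reduce to a scalar equation.

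*Keywords:* 4D-Var, preconditioning, GMRES, Stein equations

## 1. Introduction

Weak-constraint 4D-Var estimates the trajectory of a dynamical system from observations and an imperfect model. The underlying least squares problem is solved by Gauss–Newton steps, each of which can be posed as a saddle point system [4] and treated by preconditioned GMRES [13]. A major difficulty in the preconditioning is a block bidiagonal matrix $\mathbf L$ which contains the linearized model. Palitta and Tabeart [12] replace it by a Stein operator $\widehat{\mathbf L}$, which can be inverted with fast Fourier transforms.

The theorem of [12] says that, with the block diagonal preconditioner, the GMRES basis vectors are supported alternately on the first two blocks and on the third one. Every other solve with the approximate Schur complement can then be skipped. The proof in [12] is an induction along the Arnoldi process, with a base case and a separate orthogonalization calculation for each parity.

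Structures of this kind have a long history. For symmetric augmented matrices they underlie the link between the Lanczos process and bidiagonalization [10], and the analysis of minimum residual methods by Fischer, Ramage, Silvester and Wathen [3]. The closest nonsymmetric result we know is that of Montoison and Orban [8, Theorem 2.2]. They obtain zero blocks in a block Arnoldi process by identifying it with a simultaneous Hessenberg reduction, and they describe its vectors through alternating products of the off-diagonal blocks. A splitting into even and odd powers also appears in [2].

Our main purpose is a shorter proof of the theorem of [12], at full strength. It uses a Krylov basis of Newton type, a device known from GMRES implementations [1], with the shifts $1,0,1,0,\ldots$. These shifts are suggested by the observation of Murphy, Golub and Wathen [9] that a quadratic polynomial in the preconditioned matrix is block diagonal. With this basis, no step of the Arnoldi process has to be computed.

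We also simplify the proofs of the two propositions in [12] that concern $\widehat{\mathbf L}$. This covers all three results proved in [12, Appendix A]. The statements are due to Palitta and Tabeart, and we keep their numbering. No result from [12], or from the other works cited, is used in our proofs.

Section 2 sets up the linear system and proves the theorem. Section 3 proves the eigenvalue bound, and section 3.1 treats the inversion of $\widehat{\mathbf L}$. Section 4 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the canonical vectors, and $\otimes$ and $\circ$ for the Kronecker and Hadamard products. Arithmetic is exact throughout.

## 2. Linear system formulation

Let $N\ge1$ and $M_1,\ldots,M_N\in\mathbb R^{s\times s}$. The system of interest is

$$
\underbrace{\begin{pmatrix}\mathbf D&0&\mathbf L\\0&\mathbf R&\mathbf H\\ \mathbf L^T&\mathbf H^T&0\end{pmatrix}}_{\mathcal A}
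\begin{pmatrix}\delta\eta\\ \delta\lambda\\ \delta x\end{pmatrix}
=\underbrace{\begin{pmatrix}b\\ d\\0\end{pmatrix}}_{\mathbf b},
\qquad
\mathbf L=\begin{pmatrix}I\\-M_1&I\\&\ddots&\ddots\\&&-M_N&I\end{pmatrix}.
\tag{1}
$$

Here $\mathbf D$ and $\mathbf R$ are positive definite covariance matrices and $\mathbf H$ is the linearized observation operator. Eliminating the first two unknowns gives $\mathbf S\,\delta x=g$, where

$$
\mathbf S=\mathbf L^T\mathbf D^{-1}\mathbf L+\mathbf H^T\mathbf R^{-1}\mathbf H,\qquad
g=\mathbf L^T\mathbf D^{-1}b+\mathbf H^T\mathbf R^{-1}d .
$$

### 2.1. The block diagonal preconditioner

Let $\widehat{\mathbf S}$ be any nonsingular matrix of the size of $\mathbf S$, and let $\mathcal P_{\mathcal D}=\operatorname{blkdiag}(\mathbf D,\mathbf R,\widehat{\mathbf S})$. The right preconditioned matrix is

$$
\mathcal B:=\mathcal A\mathcal P_{\mathcal D}^{-1}=
\begin{pmatrix}I&0&\mathbf L\widehat{\mathbf S}^{-1}\\0&I&\mathbf H\widehat{\mathbf S}^{-1}\\ \mathbf L^T\mathbf D^{-1}&\mathbf H^T\mathbf R^{-1}&0\end{pmatrix}.
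\tag{2}
$$

Put $K_j=\operatorname{span}\{\mathbf b,\mathcal B\mathbf b,\ldots,\mathcal B^{j-1}\mathbf b\}$ and $K_0=\{0\}$. Started from zero, GMRES produces a $j$th basis vector as long as $\dim K_j=j$. This vector $v_j$ is a unit vector of $K_j$ orthogonal to $K_{j-1}$, a property which determines it up to sign.

**Theorem 1.** *Let $v_1,\ldots,v_m$ be the orthonormal basis of $K_m$ generated by GMRES. Then, for all indices not exceeding $m$,*

$$
v_{2k-1}=\begin{pmatrix}u_{2k-1}\\ w_{2k-1}\\0\end{pmatrix},\qquad
v_{2k}=\begin{pmatrix}0\\0\\ z_{2k}\end{pmatrix}.
$$

*Proof.* Let $\mathbb E_1$ and $\mathbb E_2$ be the two mutually orthogonal subspaces of vectors with these zero patterns. By (2), $\mathcal B-I$ maps $\mathbb E_1$ into $\mathbb E_2$, and $\mathcal B$ maps $\mathbb E_2$ into $\mathbb E_1$. Applying these two matrices in turn to $\mathbf b\in\mathbb E_1$ gives vectors

$$
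q_1=\mathbf b,\qquad q_2=(\mathcal B-I)q_1,\qquad q_3=\mathcal Bq_2,\qquad q_4=(\mathcal B-I)q_3,\qquad\ldots
$$

which lie alternately in $\mathbb E_1$ and $\mathbb E_2$.

Each $q_j$ is a monic polynomial of degree $j-1$ in $\mathcal B$ applied to $\mathbf b$, so $q_1,\ldots,q_j$ span $K_j$. Hence $v_j$ is a multiple of $q_j$ minus its orthogonal projection onto $\operatorname{span}\{q_1,\ldots,q_{j-1}\}$. The $q_i$ of odd index are orthogonal to those of even index, so this projection involves only the $q_i$ with the same parity as $j$. Thus $v_j$ lies in the same subspace as $q_j$. ∎

In [12], the first two blocks of $\mathcal Bv_{2k-1}$ have to be cancelled during the orthogonalization, and the two parities therefore need different arguments. Here the shift removes those blocks beforehand, and one argument covers both parities. No symmetry or Kronecker structure is used. The same proof, with shifts $\alpha$ and $\beta$, applies to any matrix $\left(\begin{smallmatrix}\alpha I&X\\Y&\beta I\end{smallmatrix}\right)$ and any starting vector whose second block is zero.

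The proof also identifies the even vectors. By (2), the third block of $q_{2k}$ is $(\mathbf S\widehat{\mathbf S}^{-1})^{k-1}g$. Therefore $z_2,z_4,\ldots$ are, up to sign, the GMRES basis vectors for $\mathbf S\,\delta x=g$ with right preconditioner $\widehat{\mathbf S}$ and zero initial guess.

## 3. The Stein preconditioning operator

Let $\Sigma\in\mathbb R^{(N+1)\times(N+1)}$ have ones on its first subdiagonal and zeros elsewhere. For any $\widehat M\in\mathbb R^{s\times s}$, the operator introduced in [12] is

$$
\widehat{\mathbf L}=I_{N+1}\otimes I_s-\Sigma\otimes\widehat M .
$$

It is the matrix $\mathbf L$ with every $M_m$ replaced by $\widehat M$. Set

$$
D_m=\widehat M-M_m,\qquad
\rho_N=\max_{1\le m\le N}\|D_m\|^2\;\sum_{k=0}^{N-1}\|\widehat M\|^{2k}.
$$

Summing the geometric series gives the two-case definition of $\rho_N$ in [12].

**Proposition 2.** *Every eigenvalue of $\widehat{\mathbf L}^{-T}\mathbf L^T\mathbf L\widehat{\mathbf L}^{-1}$ is at most*

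$$
1+\frac N2\Big(\rho_N+\sqrt{\rho_N^2+4\rho_N}\Big).
\tag{3}
$$

*Proof.* Let $x$ be a unit vector with blocks $x_0,\ldots,x_N$, and let $y=\widehat{\mathbf L}^{-1}x$. We must bound $\|\mathbf Ly\|^2$. We have $(\mathbf Ly)_0=x_0$ and, for $1\le m\le N$,

$$
(\mathbf Ly)_m=x_m+D_my_{m-1},\qquad y_{m-1}=\sum_{j<m}\widehat M^{\,m-1-j}x_j .
\tag{4}
$$

Fix $m$ and put $\alpha=(\sum_{j<m}\|x_j\|^2)^{1/2}$ and $\beta=\|x_m\|$, so that $\alpha^2+\beta^2\le1$. The Cauchy–Schwarz inequality gives $\|D_my_{m-1}\|\le\sqrt{\rho_N}\,\alpha$. Hence

$$
\|(\mathbf Ly)_m\|^2-\|x_m\|^2\le\rho_N\alpha^2+2\sqrt{\rho_N}\,\alpha\beta
\le\lambda_{\max}\begin{pmatrix}\rho_N&\sqrt{\rho_N}\\ \sqrt{\rho_N}&0\end{pmatrix}
=\frac{\rho_N+\sqrt{\rho_N^2+4\rho_N}}2 .
$$

Summing over $m=1,\ldots,N$ gives (3). ∎

The splitting over $m$ is already present in [12], which follows an approach of Tabeart and Pearson [14]. There the product $\widehat{\mathbf L}^{-T}\mathbf L^T\mathbf L\widehat{\mathbf L}^{-1}$ is expanded block by block and written as the identity plus $N$ matrices. Their kernels are described, and their remaining eigenvalues are obtained from an $s\times s$ eigenproblem. The differences bounded above are the quadratic forms of those $N$ matrices. Estimating the forms directly removes the expansion, the kernel calculation and the reduced eigenproblem.

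Identity (4) is equivalent to the block formula for $\mathbf E=\mathbf L\widehat{\mathbf L}^{-1}-I$ given by Gratton, Gürol, Simon and Toint [6, proof of Lemma 4.1]. Their general estimate yields the bound $(1+\|\mathbf E\|)^2$ here, and this does not imply (3). For $N=1$ and $\delta=\|D_1\|>0$ it equals $1+2\delta+\delta^2$, whereas (3) is smaller than $1+\delta+\delta^2$.

### 3.1. On the inversion of $\widehat{\mathbf L}$

Solving with $\widehat{\mathbf L}$ and with $\widehat{\mathbf L}^T$ means solving, respectively, the Stein equations

$$
Z-\widehat MZ\Sigma^T=V,
\tag{5}
$$

$$
Z-\widehat M^TZ\Sigma=V.
\tag{6}
$$

The cyclic shift $C=\Sigma+e_1e_{N+1}^T$ factors as $C=F^{-1}\Pi F$. Here $F=F^T$ is the discrete Fourier matrix, and $\Pi=\operatorname{diag}(\pi_1,\ldots,\pi_{N+1})$ contains the $(N+1)$th roots of unity. Combining this factorization with a low-rank correction is the idea of [11, 12]; see also [5].

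**Proposition 3.** *Suppose that $\widehat M=T\Lambda T^{-1}$ with $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_s)$, and that $\lambda_i\pi_j\ne1$ for all $i,j$. Define*

$$
P_{i,j}=\frac1{1-\lambda_i\pi_j},\qquad
U=I+\Lambda\operatorname{diag}\big(P(Fe_1\circ F^{-T}e_{N+1})\big).
$$

*Then $U$ is invertible and $U^{-1}=I-\Lambda^{N+1}$. The solution of (5) is $Z=T(Y-W)F^{-T}$, where*

$$
Y=P\circ(T^{-1}VF^T),\qquad W=P\circ\big(U^{-1}(\Lambda YF^{-1}e_{N+1})e_1^TF^T\big).
$$

*The solution of (6) is $Z=T^{-T}(G-H)F$, where*

$$
G=P\circ(T^TVF^{-1}),\qquad H=P\circ\big(U^{-1}(\Lambda GF^Te_1)e_{N+1}^TF^{-1}\big).
$$

The condition $\lambda_i\pi_j\ne1$ is implicit in [12], since $P$ is otherwise undefined. In the formula for $U$ printed there, $\Lambda$ stands next to $Fe_1$, where the dimensions do not match. The matrix above is the one that the proof in [12] computes.

Appendix A proves Proposition 3 one row at a time, so the block Sherman–Morrison–Woodbury calculation of [12] becomes a single scalar equation. The closed form of $U^{-1}$ is a by-product, and it shows that no separate invertibility assumption is needed.

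## 4. Conclusions

The zero pattern of the GMRES basis is visible before any orthogonalization, once the Krylov space is generated by $\mathcal B-I$ and $\mathcal B$ in turn. This reduces Theorem 1 to two subspace inclusions and an orthogonal projection. The two results on the Stein operator reduce to a $2\times2$ quadratic form and a scalar linear equation. As in [12], Theorem 1 concerns a fixed preconditioner with exact blocks $\mathbf D$ and $\mathbf R$, and we make no claim about rounding errors.

## Appendix A

*Proof of Proposition 3.* Fix $i$, write $\lambda=\lambda_i$, and let $\omega^T$ be the $i$th row of $P$. Since $C^{N+1}=I$ and $\lambda^{N+1}\neq1$,

$$
J:=(I-\lambda C)^{-1}=F^{-1}\operatorname{diag}(\omega)F=\frac1{1-\lambda^{N+1}}\sum_{k=0}^N\lambda^kC^k .
$$

The Fourier expression gives $U_{i,i}=1+\lambda e_{N+1}^TJe_1$. As $C^ke_1=e_{k+1}$ for $0\le k\le N$, the sum then gives $U_{i,i}=1/(1-\lambda^{N+1})$.

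Let $z^T$ and $v^T$ be the $i$th rows of $T^{-1}Z$ and $T^{-1}V$. Equation (5) reads $(I-\lambda\Sigma)z=v$, that is,

$$
z=Jv-\lambda\,(e_{N+1}^Tz)\,Je_1 .
$$

Its last entry is the scalar equation $U_{i,i}\,e_{N+1}^Tz=e_{N+1}^TJv$. Substituting this and multiplying by $F$, we find

$$
Fz=y-U_{i,i}^{-1}\lambda\,(e_{N+1}^TF^{-1}y)\,(\omega\circ Fe_1),\qquad y=\omega\circ Fv .
$$

Since $F$ is symmetric, this is the transposed $i$th row of $T^{-1}ZF^T=Y-W$.

For (6), let $z^T$ and $v^T$ be the $i$th rows of $T^TZ$ and $T^TV$. Then $(I-\lambda\Sigma^T)z=v$, with $\Sigma^T=F\Pi F^{-1}-e_{N+1}e_1^T$. The same calculation applies after exchanging $F$ with $F^{-1}$ and $e_1$ with $e_{N+1}$. The scalar coefficient is unchanged because $e_1^TJ^Te_{N+1}=e_{N+1}^TJe_1$. We obtain $T^TZF^{-1}=G-H$. ∎
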